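# Sharp Overshoot Thresholds for a Proximal-Based Pre-correction Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The second pre-correction decomposition method of Huang and Liu contains a dual proximal matrix that cancels from the search direction but lengthens the step. We show that this matrix can make the method diverge, contrary to the published convergence theorem, and we ask how much overshoot the method tolerates. Assume that a saddle point exists and that the parameter matrices are uniformly bounded and uniformly positive definite. Let $\theta$ measure the overshoot, and let $\kappa\in(0,2]$ be the normalized product of the primal step and the penalty. The method converges if $\theta<1-\kappa/4$. If the primal step is scalar and its product with the penalty is constant, then $\theta\max\{1,\kappa\}\le1$ suffices. Neither bound can be raised in its class. For a constant scalar step $r$ and penalty $h$, the threshold in the small-step limit is $\theta=1+r/h$, whereas it is $\theta=1$ for monotone inclusions. For the one-parameter choice of Huang and Liu, we find the exact step-size range for each relaxation factor up to $0.96$. We also show that $4/3$ is the supremum of the relaxation factors for which small steps guarantee convergence.

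**Keywords** Structured convex programming · Parallel splitting · Prediction-correction method · Over-relaxation · Fejér monotonicity

**Mathematics Subject Classification** 90C25 · 65K05 · 47H05

## 1 Introduction

We study the separable convex program

$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax=y, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and closed proper convex functions $f,g$. Put $z=(x,y)$, $F(z)=f(x)+g(y)$ and $B=(A,-I)$, so that $\|B\|^2=1+\|A\|^2$. The saddle points of the Lagrangian $F(z)+\langle\lambda,Bz\rangle$ form the set

$$\mathcal W^*=\{(z^*,\lambda^*):\ -B^T\lambda^*\in\partial F(z^*),\ Bz^*=0\}.$$

The method of Chen and Teboulle [2] updates $x$ and $y$ by parallel proximal steps of size $r$. Building on He, Ma and Yuan [7], Ma [10] enlarged its step-size range to $r^2\|B\|^2<4/3$. Banert, Upadhyaya and Giselsson [1] and Upadhyaya [12] enlarged the parameter range of the related Chambolle–Pock method. These analyses add residual terms or function values to a squared distance. They concern iterations whose coefficients are fixed in advance.

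Projection and prediction-correction methods [5, 6, 9, 11] instead compute a step length at each iteration. They move toward a half-space containing $\mathcal W^*$, with a relaxation factor in $(0,2)$, so the distance to every solution decreases (Fejér monotonicity). Combettes and Madariaga [3] allow random factors above $2$ while keeping a decrease in expectation.

Huang and Liu [8] joined these two lines. Their Algorithm 2.2, called the PPDM below, has primal proximal matrices $R_k,S_k$, a penalty matrix $H_k$, a dual proximal matrix $T_k$ and a relaxation factor $\gamma\in(0,2)$. The matrix $T_k$ affects neither the primal subproblems nor the direction. It only lengthens the step, by an amount that depends on the current point.

How small may $T_k$ be? Theorem 3.5 of [8] places no restriction on it. That theorem is false: the PPDM can diverge in one dimension with every parameter equal to $1$ (Example 4.1). Deleting the term responsible gives a standard projection method. We keep it, and determine how far such an adaptive step can overshoot.

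The answer uses two numbers defined in (2.3). For $R_k=S_k=r^{-1}I$, $H_k=hI$ and $T_k=t^{-1}I$ they are

$$\theta=\frac{\gamma t}{(2-\gamma)h},\qquad \kappa=rh\|B\|^2 .$$

Under the restrictions of [8] and uniform bounds on the matrices, we prove the following.

1. For freely varying matrices the threshold is $\theta=1-\kappa/4$, which is where Fejér monotonicity is lost (Theorem 3.1).
2. If $R_k=S_k=r_k^{-1}I$ and $r_kH_k$ is constant, the threshold rises to $\theta=\min\{1,1/\kappa\}$ (Theorem 3.2).
3. For constant scalars with a fixed ratio $r/h$, the small-step threshold is $\theta=1+r/h$. The effective relaxation factor may then be arbitrarily large. Convergence extends to varying matrices under explicit bounds. For monotone inclusions, the small-step threshold is only $\theta=1$ (Theorem 3.3).
4. For the choice $r=h=t$ singled out in [8], we find the exact range of $r$ when $\gamma\le0.96$. Small steps guarantee convergence if $\gamma<4/3$, and no step size does if $\gamma>4/3$ (Theorem 3.4).

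We borrow the idea of modifying the squared distance from [1, 7, 12], and the use of a Moreau envelope as a potential from Davis and Drusvyatskiy [4]. The difficulty here is that the step is a nonlinear function of the iterate and the distance to a solution can increase. We know of no earlier sharp thresholds for such a step.

Section 2 describes the method and the source of the overshoot. Section 3 proves the four theorems, Section 4 works out three examples, and Section 5 concludes.

Throughout, $\mathcal W^*\neq\emptyset$, $F^*$ is the optimal value, and $w=(z,\lambda)$.

**Notation** We write $\|v\|_M^2=\langle v,Mv\rangle$, and $\preceq$ for the semidefinite order. The indicator function of $\{0\}$ is $\iota_0$. The index $k$ is dropped within a single iteration.

## 2 Motivation and Algorithm

Let $R_k,S_k,H_k,T_k$ be symmetric positive definite. Put $G_k=\operatorname{diag}(R_k,S_k)$ and $M_k=\operatorname{diag}(G_k,T_k)$.

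**Algorithm PPDM** ([8, Algorithm 2.2], without its stopping test)

Step 0: Choose $w^0$ and $\gamma\in(0,2)$.

Step 1 (*proximal step*): Compute $\tilde w^k=(\tilde z^k,\tilde\lambda^k)$ from

$$\tilde z^k=\arg\min_z\Big\{F(z)+\langle\lambda^k+H_kBz^k,Bz\rangle+\tfrac12\|z-z^k\|_{G_k}^2\Big\},\qquad \tilde\lambda^k=\lambda^k+T_k^{-1}B\tilde z^k. \tag{2.1}$$

Step 2 (*direction step*): With $d^k=M_k(w^k-\tilde w^k)$, set

$$w^{k+1}=w^k-\xi_kd^k,\qquad \xi_k=\frac{\gamma\varphi_k}{\|d^k\|^2},\qquad \varphi_k=\|w^k-\tilde w^k\|_{M_k}^2+\langle B\tilde z^k,H_kBz^k\rangle. \tag{2.2}$$

If $d^k=0$, then $w^k\in\mathcal W^*$ and the method stops. We disregard this trivial case.

We call the parameters *admissible* if $R_k\succeq A^TH_kA$ and $S_k\succeq H_k$, as in [8], and the eigenvalues of all four sequences lie in a compact subset of $(0,\infty)$. Admissibility is assumed from now on. Define

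$$\Theta_k=\frac{\gamma}{2-\gamma}T_k^{-1},\qquad \theta=\sup_k\big\|H_k^{-1/2}\Theta_kH_k^{-1/2}\big\|,\qquad \kappa=\sup_k\big\|H_k^{1/2}BG_k^{-1/2}\big\|^2. \tag{2.3}$$

Since $BG_k^{-1}B^T=AR_k^{-1}A^T+S_k^{-1}\preceq2H_k^{-1}$, we have $\kappa\le2$. By *scalar parameters* $(r,h,\theta)$ we mean $G_k=r^{-1}I$, $H_k=hI$ and $\Theta_k=\theta hI$.

To see the role of $T_k$, put $p=G(z-\tilde z)$ and $q=B\tilde z$. Then $d=(p,-q)$, $Bz=q+BG^{-1}p$, and the iteration reads

$$u:=p-B^T(\lambda+HBz)\in\partial F(\tilde z),\qquad z^{k+1}=z-\xi p,\qquad \lambda^{k+1}=\lambda+\xi q. \tag{2.4}$$

For $w^*\in\mathcal W^*$, substitute $z-z^*=G^{-1}p+(\tilde z-z^*)$ and use (2.4). This gives

$$\langle w-w^*,d\rangle=\psi+\mu, \tag{2.5}$$

where

$$\psi=\|p\|_{G^{-1}}^2+\langle q,HBz\rangle=\|p\|_{G^{-1}}^2+\|q\|_H^2+\langle q,HBG^{-1}p\rangle,$$

$$\mu=\langle\tilde z-z^*,u+B^T\lambda^*\rangle\ \ge\ F(\tilde z)-F^*+\langle\lambda^*,q\rangle\ \ge\ 0. \tag{2.6}$$

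Thus $\mathcal W^*$ lies in the half-space $\{w':\langle w-w',d\rangle\ge\psi\}$. But $\varphi=\psi+\|q\|_{T^{-1}}^2$, so (2.2) projects onto this half-space with the effective relaxation factor $\gamma\varphi/\psi$. This factor exceeds $2$ exactly when

$$\Delta:=\psi-\|q\|_\Theta^2$$

is negative.

**Remark 2.1** Inequality (3.18) of [8] asserts $\langle w-w^*,d\rangle\ge\varphi$. It rests on their (3.17), which has $\tilde\lambda^k-\lambda^*$ where monotonicity gives $\lambda^k-\lambda^*$. Algorithm 2.1 of [8] is not affected, because $T_k$ cancels from its step length as well.

## 3 Convergence Analysis

We say that the PPDM *converges* if, for every $w^0$, the sequence $\{w^k\}$ tends to a point of $\mathcal W^*$. Put $\alpha=1-\gamma/2\in(0,1)$.

**Lemma 3.1** The steps $\xi_k$ lie in a compact subset of $(0,\infty)$, and for each $w^*\in\mathcal W^*$,

$$\tfrac12\|w^{k+1}-w^*\|^2=\tfrac12\|w^k-w^*\|^2-\xi_k(\mu_k+\alpha\Delta_k). \tag{3.1}$$

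*Proof* By (2.3),

$$|\langle q,HBG^{-1}p\rangle|\le\sqrt\kappa\,\|p\|_{G^{-1}}\|q\|_H. \tag{3.2}$$

Since $\kappa\le2$, admissibility bounds $\varphi/\|d\|^2$ between two positive constants. Moreover,

$$\tfrac\xi2\|d\|^2=(1-\alpha)\psi+\alpha\|q\|_\Theta^2=\psi-\alpha\Delta. \tag{3.3}$$

Expanding the square and using (2.5) and (3.3) gives (3.1). ∎

The next lemma lets a potential $U$ compensate for negative values of $\Delta_k$.

**Lemma 3.2** Let $U$ be a real function such that $\alpha U(w)\le\frac{c_0}2\|w-w^*\|^2$ for some $c_0<1$, all $w$ and all $w^*\in\mathcal W^*$. Suppose that

$$\Gamma_k:=\Delta_k+\frac{U(w^{k+1})-U(w^k)}{\xi_k}\ge0\quad\text{for all }k.$$

Then $\{w^k\}$ is bounded, $\sum_k\Gamma_k<\infty$, and the averages $\hat z^N=\sum_{k<N}\xi_k\tilde z^k/\sum_{k<N}\xi_k$ satisfy

$$|F(\hat z^N)-F^*|+\|B\hat z^N\|=O(1/N). \tag{3.4}$$

If also $p^k\to0$, then $\{w^k\}$ tends to a point of $\mathcal W^*$. This holds in particular if $\inf_k\Gamma_k/\|d^k\|^2>0$.

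*Proof* Let $V_k=\frac12\|w^k-w^*\|^2-\alpha U(w^k)$. Then

$$V_k\ge\tfrac{1-c_0}2\|w^k-w^*\|^2,\qquad V_{k+1}=V_k-\xi_k(\mu_k+\alpha\Gamma_k).$$

Hence $V_k$ converges, $\{w^k\}$ is bounded, $\sum\Gamma_k<\infty$ and $\sum\xi_k\mu_k\le V_0$. By (2.4), (2.6) and convexity,

$$B\hat z^N=\frac{\lambda^N-\lambda^0}{\sum_{k<N}\xi_k},\qquad 0\le F(\hat z^N)-F^*+\langle\lambda^*,B\hat z^N\rangle\le\frac{V_0}{\sum_{k<N}\xi_k}.$$

This proves (3.4).

Now let $p^k\to0$. Then $Bz^{k+1}-Bz^k\to0$ and $Bz^k-q^k\to0$, so $q^{k+1}-q^k\to0$. For fixed $N$ it follows that

$$\lambda^{k+N}-\lambda^k=(\xi_k+\dots+\xi_{k+N-1})q^k+o(1).$$

The left side is bounded independently of $N$. Since $N$ is arbitrary, $q^k\to0$.

By (2.4) and the closedness of the graph of $\partial F$, every cluster point lies in $\mathcal W^*$. If $w'$ and $w''$ are cluster points, subtracting their sequences $V_k$ shows that $\|w^k-w'\|^2-\|w^k-w''\|^2$ converges. Its limit equals both $\|w'-w''\|^2$ and $-\|w'-w''\|^2$. Hence $w'=w''$. ∎

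Every convergence result below is obtained from this lemma, so (3.4) holds in each case.

For the counterexamples we use scalar parameters and one of two models:

- (a) $f=g=0$, and $\sigma$ is a singular value of $B$;
- (b) $f=0$, $g=\iota_0$, $y^0=0$, and $\sigma>0$ is a singular value of $A$.

In (b) we have $y^k=\tilde y^k=0$ for all $k$. In both models $w^*=0$ is a solution with $\mu_k=0$, and a pair of singular vectors spans an invariant plane. In the coordinates $(z,\lambda)$ of this plane, $p=\sigma(\lambda+h\sigma z)$ and $q=\sigma(z-rp)$. That is,

$$d=Dw,\qquad D=\begin{pmatrix}h\sigma^2&\sigma\\-\sigma(1-rh\sigma^2)&r\sigma^2\end{pmatrix},\qquad\det D=\sigma^2. \tag{3.5}$$

If $\sigma$ has multiplicity at least two, we identify two copies of the plane with $\mathbb C^2$.

**Lemma 3.3** Consider scalar parameters $(r,h,\theta)$.

(i) In model (a) or (b), let $\nu^2-(r+h)\nu+\sigma^{-2}=0$, where $\sigma$ is multiple if $\nu$ is not real. The PPDM fails to converge if

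$$\theta h\,\frac{\sigma^2|\nu-r|^2}{1+\sigma^2|\nu-r|^2}\ \ge\ \operatorname{Re}\nu. \tag{3.6}$$

(ii) If $\theta>1+r/h$, the PPDM fails to converge on a problem with $n=m=3$ and any prescribed norm $\|A\|=a>0$.

*Proof* (i) The number $1/\nu$ is an eigenvalue of $D$. On its eigenline, $w=\nu d$, $q=\sigma(\nu-r)p$ and $w^{k+1}=(1-\xi_k/\nu)w^k$. By (2.5), $\psi=(\operatorname{Re}\nu)\|d\|^2$, so (3.6) says that $\Delta\le0$ on this line. By (3.1), $\|w^k\|$ is nondecreasing. For a nonzero start on the line, $\|w^{k+1}-w^k\|=\xi_k\|w^k\|/|\nu|$ therefore does not tend to $0$.

(ii) Use model (b) with $A=\operatorname{diag}(a,\sigma,\sigma)$ and small $\sigma$. Then $\operatorname{Re}\nu=(r+h)/2$ and $\sigma^2|\nu-r|^2=1-rh\sigma^2$. As $\sigma\to0$, the left side of (3.6) tends to $\theta h/2>(r+h)/2$. ∎

### 3.1 Freely varying matrices

**Theorem 3.1**

(i) If $\theta<1-\kappa/4$, the PPDM converges and is Fejér monotone.

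(ii) Let $\gamma\in(0,2)$, $\kappa\in(0,2]$ and $\theta>1-\kappa/4$. For $f=g=0$ and $A=1$, some starting point and some admissible parameter sequence with these values of $\kappa$ and $\theta$ give unbounded iterates. The parameter sequence takes at most two values.

*Proof* (i) By (3.2),

$$\Delta\ge\|p\|_{G^{-1}}^2-\sqrt\kappa\,\|p\|_{G^{-1}}\|q\|_H+(1-\theta)\|q\|_H^2.$$

This form is positive definite. Apply (3.1), and Lemma 3.2 with $U=0$.

(ii) Work in the plane (3.5) with $\sigma=\sqrt2$. A *long step* uses the scalar parameters $(\bar r,\bar r,\theta)$ with $\bar r=\sqrt{\kappa/2}$. A *short step* uses $(\varepsilon,\varepsilon,\theta)$ with $\varepsilon<\bar r$.

For a long step, $\Delta=\bar r\,(p^2+\sqrt\kappa\,pq+(1-\theta)q^2)$ takes negative values. The matrix $D$ is invertible. By (3.1), continuity and homogeneity, there are an open sector $\mathcal C$ and $\delta>0$ such that a long step from $\mathcal C$ multiplies $\|w\|$ by at least $1+\delta$.

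For a short step, $\xi/\varepsilon$ lies between two positive constants independent of $\varepsilon$, and

$$D=\sigma\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(\varepsilon).$$

The step thus turns $w$ in a fixed direction through the angle $\sigma\xi+O(\varepsilon^2)$, and multiplies $\|w\|$ by $1+O(\varepsilon^2)$. For small $\varepsilon$, at most $O(1/\varepsilon)$ short steps bring any nonzero point into $\mathcal C$. Together they multiply its norm by $1+O(\varepsilon)$.

Fix such an $\varepsilon$ for which this factor is always at least $(1+\delta)^{-1/2}$. Start in $\mathcal C$, take a long step whenever $w^k\in\mathcal C$, and take a short step otherwise. The norm grows by at least $(1+\delta)^{1/2}$ between successive visits to $\mathcal C$. ∎

### 3.2 A constant product of step and penalty

The short steps above rotate the iterate almost without loss. Keeping the product of the step and the penalty constant excludes them, although the ratio of the two may still vary freely.

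**Theorem 3.2**

(i) Let $G_k=r_k^{-1}I$ and $r_kH_k=C$ for all $k$. If $\theta\max\{1,\kappa\}\le1$, the PPDM converges.

(ii) Let $\gamma\in(0,2)$, $\kappa\in(0,2]$ and $\theta\max\{1,\kappa\}>1$. Then the PPDM fails to converge for some problem and some admissible constant scalar parameters with these values of $\kappa$ and $\theta$.

*Proof* (i) Put $\tau=1/\max\{1,\kappa\}\in[\frac12,1]$ and

$$U(w)=(\tau-\tfrac12)\|Bz\|_C^2.$$

Here $\kappa=\|C^{1/2}B\|^2$ and $(2\tau-1)\kappa\le\tau\kappa\le1$. Hence $U(w)\le\frac12\|z-z^*\|^2$, and we may take $c_0=\alpha$ in Lemma 3.2.

Using $\Theta\preceq\tau H$ and $q=Bz-rBp$, we obtain

$$\Delta\ge r\big(\|p\|^2-\tau\|Bp\|_C^2\big)+(1-\tau)\|Bz\|_H^2+(2\tau-1)\langle Bz,CBp\rangle.$$

The increment of $U$ cancels the last term, and so

$$\Gamma\ge r\big(\|p\|^2-\tau\|Bp\|_C^2\big)+(1-\tau)\|Bz\|_H^2+(\tau-\tfrac12)\,\xi\,\|Bp\|_C^2.$$

All three terms are nonnegative, so they tend to $0$ by Lemma 3.2. If $\tau>\frac12$, the third gives $Bp^k\to0$. If $\tau=\frac12$, the second gives $Bz^k\to0$, and again $Bp^k=(Bz^k-Bz^{k+1})/\xi_k\to0$. The first term now gives $p^k\to0$, and Lemma 3.2 applies.

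(ii) Take $\|A\|=1$ and $rh=\kappa/2$, which is admissible. If $\theta>1$, choose $h$ so large that $\theta>1+r/h$, and apply Lemma 3.3(ii).

If $\theta\kappa>1$, use model (a) with $A=1$ and $\sigma^2=2$, and let $h\to0$. The smaller root in Lemma 3.3(i) is then real, with $\nu\sim1/(2r)=h/\kappa$ and $|\nu-r|\to\infty$. After division by $h$, the two sides of (3.6) tend to $\theta$ and $1/\kappa$. Hence (3.6) holds for small $h$. ∎

### 3.3 Small steps and large overshoot

When $\theta>1$, the step overshoots even at points where $p=0$. To pass this barrier we use function values. For smooth $F$, along the flow $\dot z=-\nabla F(z)-B^T\lambda$, $\dot\lambda=Bz$, the Lagrangian has derivative $\|\dot\lambda\|^2-\|\dot z\|^2$. This suggests that primal progress can pay for dual overshoot. Inequality (3.9) below is a discrete, nonsmooth form of this identity.

**Theorem 3.3**

(i) Suppose that $0<\delta\le\rho\le\ell$, $8\ell^2\|B\|\le\delta$, and for all $k$,

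$$\rho I\preceq G_k^{-1}\preceq\ell I,\qquad H_k\preceq\ell I,\qquad\Theta_k\preceq H_k+(\rho-\delta)I.$$

Then the PPDM converges.

(ii) Consider scalar parameters with $\theta$ and $r/h$ fixed. If $\theta<1+r/h$, the PPDM converges whenever $r\|B\|$ is below a positive constant depending only on $\theta$ and $r/h$. If $\theta>1+r/h$, then for every $r$ it fails on some problem with any prescribed $\|A\|>0$.

(iii) Let $\partial F$ in (2.4) be replaced by a maximal monotone operator, and consider scalar parameters with $\kappa\le1$. If $\theta\le1$, the iteration converges whenever a solution exists. If $\theta>1$, it fails on some solvable inclusion with any prescribed $\|A\|>0$.

*Proof* (i) Put $\varepsilon=\ell\|B\|\le\frac18$. Since $\psi\le2\ell\|d\|^2$ and $\Theta\preceq2\ell I$, (3.3) gives $\xi\le4\ell$. Define

$$\Psi(w)=\min_{z'}\Big\{F(z')+\langle\lambda,Bz'\rangle+\frac1{2\ell}\|z'-z\|^2\Big\},\qquad U=\beta(\Psi-F^*),\qquad\beta=\rho-\frac\delta2 .$$

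The choice $z'=z^*$ shows that $U(w)\le\frac12\|z-z^*\|^2$.

Let $\bar z=z-\ell\bar p$ be the minimizer at $w^k$, so that $\bar u=\bar p-B^T\lambda\in\partial F(\bar z)$. In the problem defining $\Psi(w^{k+1})$, write $z'=\bar z-\xi p+s$ and use $F(z')\ge F(\bar z)+\langle\bar u,z'-\bar z\rangle$. Its objective is then at least

$$\Psi(w^k)-\xi\langle\bar p,p\rangle+\xi\langle q,B\bar z-\xi Bp+Bs\rangle+\frac{\|s\|^2}{2\ell}.$$

Minimizing over $s$ gives

$$\frac{\Psi(w^{k+1})-\Psi(w^k)}{\xi}\ge-\langle\bar p,p\rangle+\langle q,B\bar z\rangle-\xi\langle q,Bp\rangle-\frac{\ell\xi}2\|B^Tq\|^2. \tag{3.7}$$

Next put $v=(\bar z-\tilde z)/\ell=G^{-1}p/\ell-\bar p$. Then

$$\bar u-u=-v-(I-G^{-1}/\ell)p+B^THBz.$$

Monotonicity gives $\langle\bar u-u,v\rangle\ge0$. Since $\|Bz\|\le\|q\|+\varepsilon\|p\|$, it follows that

$$\|v\|\le(1-\rho/\ell)\|p\|+\varepsilon\|q\|+\varepsilon^2\|p\|. \tag{3.8}$$

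Write $e=\|p\|_{G^{-1}}^2-\rho\|p\|^2\ge0$. By (3.8) and $\xi\le4\ell$,

$$\begin{aligned}
-\langle\bar p,p\rangle=\langle v,p\rangle-\|p\|_{G^{-1}}^2/\ell&\ge-\|p\|^2-e/\ell-\varepsilon\|p\|\|q\|-\varepsilon^2\|p\|^2,\\
\langle q,B\bar z\rangle=\|q\|^2+\ell\langle q,Bv\rangle&\ge\|q\|^2-(\varepsilon+\varepsilon^3)\|p\|\|q\|-\varepsilon^2\|q\|^2,\\
-\xi\langle q,Bp\rangle-\tfrac{\ell\xi}2\|B^Tq\|^2&\ge-4\varepsilon\|p\|\|q\|-2\varepsilon^2\|q\|^2.
\end{aligned}$$

Insert these bounds into (3.7). As $3+3\varepsilon+\varepsilon^2/2\le3.4$, we get

$$\frac{\Psi(w^{k+1})-\Psi(w^k)}{\xi}\ge\|q\|^2-\|p\|^2-\frac e\ell-3.4\,\varepsilon\|d\|^2. \tag{3.9}$$

On the other hand,

$$\Delta\ge\rho\|p\|^2+e-(\rho-\delta)\|q\|^2-\tfrac12\ell\varepsilon\|d\|^2.$$

Add $\beta$ times (3.9), and use $\beta\le\ell$ and $\ell\varepsilon\le\delta/8$. The result is

$$\Gamma\ge\Big(\frac\delta2-3.9\,\ell\varepsilon\Big)\|d\|^2\ge\frac\delta{80}\|d\|^2.$$

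Lemma 3.2 now gives convergence.

(ii) For convergence, apply (i) with $\rho=r$, $\ell=\max\{r,h\}$ and $\delta=\min\{r,\,r+h-\theta h\}$. The failure is Lemma 3.3(ii).

(iii) The proof that the iterates converge in Theorem 3.2(i) uses only the monotonicity and closed graph of $\partial F$. It therefore covers $\theta\le1$.

Let $\theta>1$. Take $A=\sigma I$ on $\mathbb R^2=\mathbb C$ and $g=\iota_0$. For large $Q$, define the real number $\nu_1$ by

$$\nu_1(1+Q)=r+hQ+rh\sigma^2(\nu_1-r). \tag{3.10}$$

As $Q\to\infty$, $\nu_1\to h$. Hence there is $\nu\in\mathbb C$ with $\operatorname{Re}\nu=\nu_1$ and $\sigma^2|\nu-r|^2=Q$. Set

$$x=\nu,\quad y=0,\quad\tilde x=\nu-r,\quad q=\sigma\tilde x,\quad\lambda=-\nu q,\quad u_x=1-\sigma(\lambda+h\sigma x).$$

Equation (3.10) says that $\operatorname{Re}(u_x\overline{\tilde x})=0$. Multiplication by $u_x/\tilde x$ is thus a skew-symmetric linear map, and we use it in place of $\partial f$.

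Now (2.4) holds with $p=(1,0)$, and we have $w=\nu d$ and $\mu=0$. Moreover, $\Delta=\nu_1(1+Q)-\theta hQ<0$ for large $Q$. The complex line through $w$ is invariant, and the iteration diverges as in Lemma 3.3(i). ∎

**Remark 3.1** Part (i) allows the scalar parameters $\theta h=r/2$ with $16r\|B\|\le1$ and any $h\in(0,r]$. At a point with $p=0$, the effective relaxation factor is then $\gamma+(2-\gamma)r/(2h)$. This is unbounded as $h\to0$.

### 3.4 The one-parameter choice

Huang and Liu single out the choice

$$R_k=r^{-1}I,\quad S_k=T_k=r^{-1}I,\quad H_k=rI,\qquad\text{admissible when }r\max\{1,\|A\|\}\le1. \tag{3.11}$$

Here $\theta=\gamma/(2-\gamma)$ and $\kappa=r^2(1+\|A\|^2)$. Let $\omega\in(0,1)$ solve $\theta\omega^2+\omega=1$, and put

$$\kappa^*(\gamma)=\frac1{1-\omega^2}.$$

**Theorem 3.4** Assume (3.11).

(i) Let $0<\gamma\le0.96$ and fix $A$. The PPDM converges for all $f,g$ with $\mathcal W^*\ne\emptyset$ if and only if $\kappa<\kappa^*(\gamma)$. This condition is necessary for every $\gamma\in(0,2)$.

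(ii) The PPDM converges if $\gamma\le1$ and $\kappa\le(2-\gamma)/\gamma$. It also converges if $1<\gamma<4/3$ and $\sqrt\kappa\le\dfrac{4-3\gamma}{8(2-\gamma)}$.

(iii) If $\gamma>4/3$, then for every $r$ it fails on some problem with any prescribed $\|A\|>0$.

*Proof* The first claim of (ii) follows from Theorem 3.2(i). The second follows from Theorem 3.3(i) with $\rho=\ell=r$ and $\delta=(2-\theta)r$. Part (iii) is Lemma 3.3(ii), since $\gamma>4/3$ means $\theta>2$.

For necessity in (i), let $\kappa\ge\kappa^*$ and $s=\sqrt{1-1/\kappa}\ge\omega$. Use model (a) with $\sigma=\|B\|$ and $\nu=r(1-s)$. Then (3.6) reads $\theta s^2\ge1-s$, which holds.

For sufficiency, let $\kappa<\kappa^*$. Theorem 3.2 covers $\theta\le\frac12$, so assume $\frac12<\theta\le\frac{12}{13}$. Then $0.63<\omega<0.74$. Put $\eta=1-\theta\ge\frac1{13}$, $\chi=1-\omega^2=1/\kappa^*$, and

$$a_0=1-\omega+\omega^2,\quad a_1=2-\omega-2\omega^2,\quad a_2=a_1+2\omega a_0,\quad a_3=-1+3\omega-4\omega^3+2\omega^4.$$

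Note that $\alpha=\omega^2/a_0\ge0.52$. On $[0.63,0.74]$ we have

$$\chi>0.45,\quad a_0\ge0.75,\quad0<a_2<1.55,\quad0<a_1/a_2<0.374,\quad0<a_3<0.22. \tag{3.12}$$

Indeed, $a_1$ is positive there, and $a_2$ and $a_1/a_2$ decrease. The polynomial $a_3$ is concave and positive at both endpoints, and it has value $17/81$ and slope $1/27$ at $2/3$.

*The potential.* Take

$$U(w)=\tfrac c2r^2\|Bz\|^2,\qquad c=\frac{a_1}{\alpha a_2}.$$

By (3.12), $0<c<1$ and $c\alpha\kappa^*<1$. So Lemma 3.2 allows $c_0=c\alpha\kappa$. Write

$$P=\|p\|^2,\quad Q=\|q\|^2,\quad X=r\langle q,Bp\rangle,\quad Y=r^2\|Bp\|^2.$$

Then $Y\le\kappa P$, $X^2\le QY$, $\Delta=r(P+\eta Q+X)$ and $\xi=\gamma r\big(1+\frac{Q+X}{P+Q}\big)$. Substitution gives $\Gamma=r\Phi(P,Q,X,Y)$, where

$$\Phi=P+\eta Q+(1-c)X-c\alpha Y+c(1-\alpha)\,Y\,\frac{Q+X}{P+Q}.$$

By homogeneity, compactness and Lemma 3.2, it suffices to prove $\Phi>0$ under these constraints whenever $P+Q>0$.

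*Reduction to one variable.* If $X\ge0$, then $\Phi\ge(1-c\alpha\kappa)P+\eta Q>0$.

Let $X<0$. Then $Q,Y>0$ and $P>\chi Y$. The function $\Phi$ increases with $X$. For $P\ge\chi Y$ it also satisfies

$$\frac{\partial\Phi}{\partial P}\ge1-\frac{YQ}{(P+Q)^2}\ge1-\frac{\kappa^*}4>0.$$

With $v=\sqrt{Q/Y}$ we therefore have

$$\Phi(P,Q,X,Y)>Y\,\Phi(\chi,v^2,-v,1)=\frac{Y\,\Pi(v)}{\chi+v^2},$$

where

$$\Pi(v)=(\chi+v^2)\big(\eta v^2-(1-c)v+\chi-c\alpha\big)+c(1-\alpha)(v^2-v).$$

*The quartic is nonnegative.* From $\chi+\omega^2=1$, $\theta\omega^2=1-\omega$ and $\alpha a_0=\omega^2$ we find

$$\Pi(\omega)=c(\omega^2-\alpha a_0)=0,\qquad\Pi'(\omega)=\frac{c\alpha a_2-a_1}{\omega}=0.$$

Hence $\Pi(v)=(v-\omega)^2(\eta v^2-b_1v+b_0)$. Comparing the cubic and constant coefficients gives

$$b_1=1-c-2\omega\eta=\frac{a_1a_3}{a_2\omega^2},\qquad b_0=\frac{\chi(\chi-c\alpha)}{\omega^2}=\frac{\chi(a_0-a_3)}{\omega a_2}.$$

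By (3.12), $0<b_1<0.21$ and $b_0>0.2$. Thus $b_1^2<0.045<0.06<4\eta b_0$. It follows that $\Pi\ge0$, and so $\Phi>0$. ∎

**Remark 3.2** Solving $\kappa^*(\gamma)=2$ shows that the conclusion of [8, Theorem 3.5] holds for every problem and every $r$ in (3.11) exactly when

$$\gamma<\frac{8-2\sqrt2}7\approx0.7388.$$

Fejér monotonicity can already fail when $\gamma>2/3$.

## 4 Numerical Examples

The following examples can be checked by hand.

**Example 4.1** (*Divergence with unit parameters*) Let $f=g=0$, $A=1$, $R=S=H=T=1$, $\gamma=1$ and $w^0=(1,-1,\sqrt2)$. Then $d^0=(2+\sqrt2)w^0$ and $(2+\sqrt2)\xi_0=2+1/\sqrt2$. By homogeneity,

$$w^k=\big(-1-1/\sqrt2\big)^kw^0.$$

The divergence is not caused by equality in the admissibility conditions. By Theorem 3.4(i), the choice (3.11) with $A=1$ and $\gamma=1$ fails whenever $2r^2\ge(1+\sqrt5)/2$.

**Example 4.2** (*The parameters tested in* [8]) There $A=I$, $H=0.9I$, $R^{-1}=0.7I$, $S^{-1}=T^{-1}=0.8I$ and $\gamma=0.9$. Hence $\kappa=1.35$ and $\theta=8/11>1-\kappa/4$. For $f=g=0$, a point with $p=-\frac12B^THq\ne0$ has $\Delta<0$. So these parameters do not guarantee Fejér monotonicity.

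They do guarantee convergence. Since $R\ne S$, we apply Lemma 3.2 directly, with $U=0.15\|Bz\|^2$. Write $p=(p_1,-p_2)$. Then $\Gamma\ge\Delta-0.3\langle Bz,Bp\rangle$, which is the quadratic form in $(p_1,p_2,q)$ with matrix

$$\begin{pmatrix}0.49&-0.225&0.165\\-0.225&0.56&0.21\\0.165&0.21&27/110\end{pmatrix}.$$

Its leading principal minors are $0.49$, $0.223775$ and $0.00247\ldots$, all positive. The PPDM with these parameters therefore converges for all $f,g$ with $\mathcal W^*\neq\emptyset$.

**Example 4.3** (*A cycle of length four*) Take (3.11) and model (a) with $\sigma=\|B\|$ and $\kappa=25/42$. The Cayley–Hamilton theorem gives

$$(I-1.2rD)(I-2.8rD)=-I.$$

With $v=q/(r\sigma p)$, the step length is $\xi=\gamma r\mathcal R(v)$, where

$$\mathcal R(v)=1+\frac{25v(v+1)}{42+25v^2}.$$

A step of length $2.8r$ sends $v$ to $v^+=-(10v+17)/(25v-10)$. The ratio $\mathcal R(v)/\mathcal R(v^+)$ equals $2.324\ldots$ at $v=2.9$ and $2.335\ldots$ at $v=3$. So it equals $7/3$ at some $v$ in between.

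For this $v$, take $\gamma=2.8/\mathcal R(v)\in(1.318,1.321)$. The steps then alternate between $2.8r$ and $1.2r$, and $w^{k+2}=-w^k$. Since $\kappa<1<\kappa^*(\gamma)$, the criterion of Theorem 3.4(i) does not extend to all $\gamma<4/3$.

## 5 Conclusion

The dual proximal matrix of the PPDM acts as a state-dependent over-relaxation, and it cannot be chosen freely. When all parameters may vary, the worst-case threshold is the Fejér threshold. A scalar primal step whose product with the penalty is constant raises it to $\min\{1,1/\kappa\}$. For small constant scalar steps on convex programs it is $1+r/h$, which general monotone inclusions do not allow. These results concern convergence, and we do not claim that overshooting makes the method faster.

We have not settled the boundary cases $\theta=1-\kappa/4$ in Theorem 3.1 and $\theta=1+r/h$ in Theorem 3.3. The threshold for general constant matrices also remains open, as does the exact region for (3.11) when $0.96<\gamma\le4/3$.
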